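\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{A short proof of the error bound for inversion of power series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns the rounding errors made when $q=1/p$ is computed from a
formal power series $p=1+b_1x+b_2x^2+\cdots$ by the usual recurrence, in the
standard model of floating point arithmetic. We prove the componentwise bound
of Navarrete and Viswanath in a few lines, with slightly smaller constants and
with no matrices, backward error, or perturbation theory. The bound printed in
their arXiv paper contains an undefined product and has two readings. We prove
the reading that follows from their derivation. The other, stronger reading
is used there to infer stability coefficient by coefficient. We show that it
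fails in IEEE double precision for a polynomial with six terms. It does hold
if there is no cancellation in forming $q^2$, and the Cauchy estimates of
their stability bound are valid wherever that bound converges.
\end{abstract}

\section{Introduction}

Let $p(x)=1+b_1x+b_2x^2+\cdots$ be a formal power series with real
coefficients, and let $q(x)=1+c_1x+c_2x^2+\cdots$ be its reciprocal. The
coefficients of $q$ are found one after another from
\begin{equation}\label{eq:rec}
c_k=-b_k-c_1b_{k-1}-\cdots-c_{k-1}b_1 .
\end{equation}
Evaluating this recurrence from left to right in floating point arithmetic
produces a series $\hat q=1+\hat c_1x+\hat c_2x^2+\cdots$. Our subject is the
size of $\hat q-q$.

The main theorem of Navarrete and Viswanath \cite[Theorem 3.1]{NV} bounds this
error by treating (\ref{eq:rec}) as a triangular system, in the tradition of
Wilkinson \cite{Wilkinson} and Higham \cite[Chapter 8]{Higham}. Put
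$C_n=(1,c_1,\ldots,c_n)^T$, and define $\hat C_n$ likewise. Let $u$ be the
unit roundoff, assume $(n+1)u<1$, and write $\gamma_m=mu/(1-mu)$. Let $T_n$
and $E_n$ be the lower triangular Toeplitz matrices with first columns
$(1,b_1,\ldots,b_n)^T$ and $(0,\gamma_2|b_1|,\ldots,\gamma_{n+1}|b_n|)^T$.
The bound that their derivation establishes is
\begin{equation}\label{eq:A}
|\hat C_n-C_n|\le\bigl(I-|T_n^{-1}|E_n\bigr)^{-1}\,|T_n^{-1}|\,E_n\,|C_n| ,
\end{equation}
with absolute values and inequalities taken entry by entry.

The statement needs some care. In the arXiv version of \cite{NV}, the last
three factors of (\ref{eq:A}) are printed as $|T_n^{-1}C_n|\,E_n$, a column
times a square matrix, which is undefined. (All our references are to that
version. We have not compared it with the journal text.) Taking absolute
values in their identity (3.4) gives (\ref{eq:A}), and the same three factors
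appear in their normwise bound (3.5). Their Section 3.2, however, uses the
theorem in the stronger sense
\begin{equation}\label{eq:B}
|\hat C_n-C_n|\le\bigl(I-|T_n^{-1}|E_n\bigr)^{-1}\,E_n\,|T_n^{-1}C_n| .
\end{equation}
We prove (\ref{eq:A}) in full. We do not prove (\ref{eq:B}) in general,
because it is false.

The proof is in Section 2.1. It rests on the fact that the residual
$r=p\hat q-1$ is also the relative error of the whole series:
$\hat q=q(1+r)$. A count of roundings bounds $r$ in terms of $\hat q$, hence
in terms of itself, and a geometric series ends the argument. In Section 2.2
we read off (\ref{eq:A}) and compare the two proofs. In Section 2.3 we show
that, within the rounding model and to first order in $u$, the bound on the
error in $c_n$ is sharp up to a factor $3(n+1)$ for every $p$ and every
$n\ge2$.

The tools are not new. Residual bounds for triangular inversion are found in
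Du Croz and Higham \cite{DuCrozHigham}. The closest work in method is that of
Mezzarobba \cite{Mezzarobba}, who analyzes rounding errors in linear
recurrences using generating series and Cauchy's majorants. Our geometric
series step is a case of his Lemma 6, and in his Section 9 he applies that
lemma to the residual of the recurrence $c_{n+1}=2c_n-c_{n-1}$. We also follow
him in using $(1+u)^m-1$ in place of $\gamma_m$. Section 2.1 applies these
ideas to an arbitrary series $p$, and relies on no cited result.

Section 3 turns to stability, and nothing in it is needed for (\ref{eq:A}). In
Section 3.1 we prove two valid forms of the stability assertion of \cite{NV}.
In Section 3.2 we give a counterexample to (\ref{eq:B}), and to the
unrestricted assertion, that can be checked by hand.

\section{Error bounds}

We use the standard model of arithmetic \cite{Higham}. The $b_j$ are floating
point numbers and changes of sign are exact. Each multiplication or
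subtraction returns the exact result times a factor $1+\delta$ with
$|\delta|\le u$. In particular, underflow and overflow are excluded. We set
$c_0=\hat c_0=1$.

For a formal series $f$, the coefficient of $x^k$ is written $[x^k]f$, and
$|f|$ is obtained by taking the absolute value of each coefficient.
Inequalities between series are meant coefficientwise. Thus
$|fg|\le|f|\,|g|$, and an inequality may be multiplied by a series with
nonnegative coefficients.

\subsection{Rounding error analysis}

In the evaluation of $\hat c_k$, the term $\hat c_{k-j}b_j$, $1\le j\le k$,
passes through at most one multiplication and at most $j$ subtractions. It
therefore acquires at most $j+1$ factors $1+\delta$. Expanding their product
shows that it differs from $1$ by at most $(1+u)^{j+1}-1$. Hence, for $k\ge1$,
\[
\Bigl|\hat c_k+\sum_{j=1}^k\hat c_{k-j}b_j\Bigr|
\le\sum_{j=1}^k e_j\,|\hat c_{k-j}|,
\qquad e_j=\bigl((1+u)^{j+1}-1\bigr)|b_j| .
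\]
With $r=p\hat q-1$ and $e=\sum_{j\ge1}e_jx^j$, this says that
$|r|\le e|\hat q|$. But $\hat q=q(1+r)$. Writing $g=e|q|$, we get
\[
|r|\le g+g|r|\le g+g^2+g^2|r|\le\cdots .
\]
The remainder $g^m|r|$ is divisible by $x^m$, so $|r|\le g/(1-g)$. Since
$\hat q-q=qr$, the following theorem is proved.

\begin{thm}\label{thm:main}
Let $p=1+b_1x+b_2x^2+\cdots$ and $q=1/p$. If $\hat q$ is computed by
evaluating (\ref{eq:rec}) from left to right in the standard model, then
\begin{equation}\label{eq:main}
|\hat q-q|\le\frac{e\,|q|^2}{1-e\,|q|},
\qquad\text{where}\quad
e=\sum_{j\ge1}\bigl((1+u)^{j+1}-1\bigr)|b_j|\,x^j .
\end{equation}
\end{thm}

\subsection{Connection to triangular matrices}

The bound (\ref{eq:A}) is (\ref{eq:main}) in other notation, with larger
constants. A lower triangular Toeplitz matrix of order $n+1$ acts as
multiplication, modulo $x^{n+1}$, by the series in its first column. So the
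right side of (\ref{eq:A}) lists the coefficients up to degree $n$ of
\[
\frac{\tilde e\,|q|^2}{1-\tilde e\,|q|}=\sum_{m\ge1}\tilde e^{\,m}|q|^{m+1},
\qquad \tilde e=\sum_{j=1}^n\gamma_{j+1}|b_j|x^j .
\]
For $mu<1$ we have $(1+u)^m-1\le\sum_{i\ge1}(mu)^i=\gamma_m$. Thus
$e\le\tilde e$ up to degree $n$, and we obtain the theorem of Navarrete and
Viswanath.

\begin{thm}\label{thm:matrix}
Under the hypotheses of Theorem \ref{thm:main}, the bound (\ref{eq:A}) holds
for every $n$ with $(n+1)u<1$.
\end{thm}

The argument in \cite{NV} starts from the same count of roundings. It then
builds a matrix $\Delta T_n$, with $|\Delta T_n|\le E_n$, such that $\hat C_n$
solves a system with matrix $T_n+\Delta T_n$. A perturbation identity compares
the two systems and leads to a matrix inequality, which is solved using the
nonnegativity of $(I-|T_n^{-1}|E_n)^{-1}$. Section 2.1 keeps the count, and
its geometric series does the work of that last inverse. The linear system,
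its perturbation, and the perturbation identity are all replaced by
$\hat q=q(1+r)$. The restriction $(n+1)u<1$ disappears too, so that
(\ref{eq:main}) covers all coefficients at once.

Doing without $\Delta T_n$ also removes a trap. Although $E_n$ is Toeplitz,
$\Delta T_n$ need not be, since the products involving a given $b_j$ are
rounded differently in different rows. (This loss of structure is noted in
\cite[Section 3]{Mezzarobba}.) Therefore $T_n^{-1}\Delta T_nC_n$ cannot in
general be rearranged into $\Delta T_nT_n^{-1}C_n$, the form that would lead
to (\ref{eq:B}). In terms of series, (\ref{eq:B}) has $|q^2|$ where
(\ref{eq:A}) has $|q|^2$.

\subsection{Sharpness}

Fix $p$ and $n\ge2$, and let $u\to0$. Let $M$ be the sum of $|c_ib_jc_k|$ over
$i+j+k=n$ with $i,k\ge0$ and $j\ge1$. The bound (\ref{eq:main}) on
$|\hat c_n-c_n|$ is at most $(n+1)uM+O(u^2)$.

Give each product $\hat c_kb_j$, with $j,k\ge1$ and $j+k\le n$, a relative
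error $\delta_{jk}$. Give the last subtraction in $\hat c_n$ a relative error
$\delta$, and let all other operations be exact. From $\hat q-q=qr$ we find
\[
\hat c_n-c_n=\delta c_n-\sum_{j,k\ge1,\ j+k\le n}
\delta_{jk}\,c_{n-j-k}b_jc_k+O(u^2).
\]
Taking each error to be $\pm u$ with a suitable sign makes this
$u(|c_n|+W)+O(u^2)$, where $W$ is the part of $M$ with $k\ge1$. By symmetry,
the part of $M$ with $k=0$ and $i\ge1$ is at most $W$. The one remaining term
is $|b_n|$, which is at most $|c_n|+W$ by (\ref{eq:rec}). Hence
$M\le3(|c_n|+W)$, and we have the following result.

\begin{thm}\label{thm:sharp}
For fixed $p$ and $n\ge2$, the standard model admits rounding errors for which
$|\hat c_n-c_n|\ge uM/3-O(u^2)$. To first order in $u$, the bound
(\ref{eq:main}) on this error thus exceeds the worst case of the model by a
factor of at most $3(n+1)$.
\end{thm}

\section{Conditioning and numerical stability}

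We now compare the rounding error with the effect of perturbing the $b_j$.
Such perturbations keep $T_n$ Toeplitz, so they are structured in the sense of
Higham and Higham \cite{HighamHigham}.

\subsection{Condition analysis}

Put $h=|p|-1$. If $|\Delta p|\le\epsilon h$, expanding a geometric series
gives
\begin{equation}\label{eq:cond}
\Bigl|\frac1{p+\Delta p}-q\Bigr|
=\Bigl|\frac{q^2\Delta p}{1+q\Delta p}\Bigr|
\le B_\epsilon:=\frac{\epsilon h\,|q^2|}{1-\epsilon h\,|q|} .
\end{equation}
This is the conditioning bound of \cite{NV}. The stability assertion of
\cite[Section 3.2]{NV}, for the $n$-th coefficient, is that
\begin{equation}\label{eq:stab}
|\hat c_n-c_n|\le[x^n]B_\epsilon
\qquad\text{for }\epsilon=2(n+1)u<1 .
\end{equation}
For this $\epsilon$ we have $e\le\tilde e\le\epsilon h$ up to degree $n$, so
(\ref{eq:B}) would imply (\ref{eq:stab}). Write $B_\epsilon=H|q^2|$ with
$H=\epsilon h/(1-\epsilon h|q|)$. What Theorem \ref{thm:main} gives is
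\begin{equation}\label{eq:true}
|\hat c_n-c_n|\le[x^n]\,H|q|^2 .
\end{equation}

If $|q^2|=|q|^2$, then (\ref{eq:true}) is the same as (\ref{eq:stab}), and
(\ref{eq:A}) is the same as (\ref{eq:B}). This happens whenever $q(x)$ or
$q(-x)$ has nonnegative coefficients. It covers $p=\exp x$, as well as the
examples $p=\cos x$ and $p=1+\log(1+x)$ of \cite{NV}.

For general $p$, suppose that $B_\epsilon$ converges at $\rho>0$, and leave
aside the trivial case $p=1$. Since $B_\epsilon\ge\epsilon^2h^2|q|$, the
series $|q|$ converges at $\rho$ as well. Write $q^2=\sum d_kx^k$. By the
Cauchy--Schwarz inequality and Parseval's identity, for every $m$,
\[
\rho^m[x^m]|q|^2=\sum_{i+k=m}|c_i|\rho^i\,|c_k|\rho^k
\le\sum_{k\ge0}c_k^2\rho^{2k}
\le\max_{|z|=\rho}|q(z)|^2
\le\sum_{k\ge0}|d_k|\rho^k .
\]
Multiplying by $\rho^{n-m}[x^{n-m}]H$ and summing over $0\le m\le n$, we find
$\rho^n[x^n]H|q|^2\le B_\epsilon(\rho)$. Together with (\ref{eq:true}), these
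remarks prove the next theorem.

\begin{thm}\label{thm:stab}
Assume the hypotheses of Theorem \ref{thm:main}, and let
$\epsilon=2(n+1)u<1$. If $|q^2|=|q|^2$, then (\ref{eq:B}) and (\ref{eq:stab})
hold. For arbitrary $p$,
\[
|\hat c_n-c_n|\le\rho^{-n}B_\epsilon(\rho)
\]
at every $\rho>0$ where the series $B_\epsilon$ converges.
\end{thm}

In other words, the rounding error obeys every Cauchy estimate for
$[x^n]B_\epsilon$. It can exceed the coefficient itself, as we show next.

\subsection{Inversion of a sparse polynomial}

Consider binary arithmetic with $t\ge4$ significant bits, rounding to nearest
with ties to even, so that $u=2^{-t}$. Let $a=1+2u$, the first floating point
number after $1$, and take
\begin{equation}\label{eq:ex}
p=1+x^5+2x^{10}+ax^{16}+2x^{17}-2x^{18}.
\end{equation}
The reason for this choice is that, for any polynomial with these exponents,
\[
c_{44}=3\,(2b_5^2-b_{10})\,(b_{17}^2+2b_{16}b_{18}).
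\]
In (\ref{eq:ex}) the two factors are $0$ and $-8u$, so $c_{44}$ hardly
responds to small changes in the data.

We first find $\hat c_{44}$. Zero terms cause no rounding, so the algorithm
evaluates
\[
2\hat c_{k-18}-2\hat c_{k-17}-a\hat c_{k-16}-2\hat c_{k-10}-\hat c_{k-5}
\]
from left to right to get $\hat c_k$, with terms of negative index omitted.
For $k\ge1$, we have $\hat c_k=0$ unless $k$ is a sum of numbers from
$\{5,10,16,17,18\}$. The nonzero values needed for $\hat c_{44}$ are as
follows.
\[
\begin{array}{c|l|c@{\qquad\quad}c|l|c}
k&\text{sum evaluated}&\hat c_k&k&\text{sum evaluated}&\hat c_k\\ \hline
5&-1&-1&23&-2-2&-4\\
10&-2+1&-1&26&a+2a-2a&1+4u\\
16&-a&-a&27&2+4-4&2\\
17&-2&-2&28&-2-4+4&-2\\
18&2&2&34&-2a+4-2a&-8u\\
21&a+a&2a&39&4a-8+4a+8u&24u\\
22&2+2&4&44&(2+8u)-4+2a+16u-24u&4u
\end{array}
\]
Every product here is exact, because one of its factors is a power of two up
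to sign. Every partial sum is exact as well, except for $a+2a=3+6u$ at $k=26$.
That number lies midway between the consecutive floating point numbers $3+4u$
and $3+8u$, and is rounded to the latter. In exact arithmetic $c_{26}=1+2u$,
and the last sum is smaller by $4u$. Thus $c_{44}=0$ while $\hat c_{44}=4u$.

Next we bound $[x^{44}]B_\epsilon$ for $u\le\epsilon\le1$. Split $p=P+f$ with
$P=1+x^5+2x^{10}$. Modulo $x^{45}$,
\[
q^2=P^{-2}-2fP^{-3}+3f^2P^{-4}.
\]
The powers of $P$ are series in $x^5$, with
$P^{-3}=1-3x^5+0\cdot x^{10}+\cdots$ and $P^{-4}=1-4x^5+\cdots$. The exponents
in $f$ are $16,17,18$. Those in $f^2$ run from $32$ to $36$, and
$[x^{34}]f^2=4-4a=-8u$. Sorting exponents modulo $5$ gives
\[
d_{26}=d_{27}=d_{28}=0,\qquad d_{34}=-24u,\qquad d_{39}=96u .
\]
Therefore $[x^{44}]\,h|q^2|=|d_{39}|+2|d_{34}|=144u$.

For the rest of $B_\epsilon$, we use $|q|\le1/(1-h)$ and $\epsilon\le1$ to get
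\[
B_\epsilon-\epsilon h|q^2|
\le\frac{\epsilon^2h^2|q|^3}{1-h|q|}
\le\epsilon^2\,\frac{h^2}{(1-h)^2(1-2h)} .
\]
Since $h(1/2)<1/30$, the value of the last fraction at $x=1/2$ is less than
$30/(29^2\cdot28)<2^{-9}$. Its coefficients are nonnegative, so its
coefficient of $x^{44}$ is at most $2^{35}$. Hence
$[x^{44}]B_\epsilon\le144u\epsilon+2^{35}\epsilon^2\le2^{36}\epsilon^2$. When
$u=2^{-53}$ and $\epsilon=2(44+1)u=90u$, this is less than $u/16$. We have
proved the following.

\begin{thm}\label{thm:counter}
For the polynomial (\ref{eq:ex}), in the arithmetic described above,
\[
|\hat c_{44}-c_{44}|=4u,
\qquad\text{whereas}\qquad
[x^{44}]B_\epsilon\le2^{36}\epsilon^2\quad\text{for }u\le\epsilon\le1 .
\]
In particular, (\ref{eq:stab}) and (\ref{eq:B}) are false for $n=44$ in IEEE
double precision.
\end{thm}

The error is of order $u$, and $[x^{44}]B_{Ku}=O(u^2)$ for any fixed $K$. So
no function of $n$ alone can replace $2(n+1)$ and make (\ref{eq:stab}) true
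for all series and all precisions.

\section{Conclusions}

The componentwise bound (\ref{eq:A}) for inversion of power series follows
from a count of roundings, the identity $\hat q=q(1+r)$, and a geometric
series. In the standard model it is sharp to first order, up to a factor
linear in $n$, for every $n\ge2$.

Rounding errors are governed by $|q|^2$, while sensitivity to the data is
governed by $|q^2|$. When these series agree, the recurrence is stable
coefficient by coefficient. In general the error still satisfies the Cauchy
estimates of the conditioning bound, wherever that bound converges, but a
single coefficient can be far less accurate than its conditioning suggests.

\begin{thebibliography}{9}

\bibitem{DuCrozHigham}
J.J. Du Croz and N.J. Higham.
Stability of methods for matrix inversion.
\emph{IMA J. Numer. Anal.}, 12:1--19, 1992.

\bibitem{HighamHigham}
D.J. Higham and N.J. Higham.
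Backward error and condition of structured linear systems.
\emph{SIAM J. Matrix Anal. Appl.}, 13:162--175, 1992.

\bibitem{Higham}
N.J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, Philadelphia, 2nd edition, 2002.

\bibitem{Mezzarobba}
M. Mezzarobba.
Rounding error analysis of linear recurrences using generating series.
arXiv:2011.00827, 2020.

\bibitem{NV}
R. Navarrete and D. Viswanath.
Accuracy and stability of inversion of power series.
arXiv:1408.2376, 2014. Journal version:
\emph{IMA J. Numer. Anal.}, 36:421--436, 2016.

\bibitem{Wilkinson}
J.H. Wilkinson.
Error analysis of direct methods of matrix inversion.
\emph{J. Assoc. Comput. Mach.}, 8:281--330, 1961.

\end{thebibliography}

\end{document}
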